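# Excess Width in Estimation with Two Hidden Layer Neural Nets

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how many outer units must be added to a two hidden layer step network so that, fitted to $N$ observations, it predicts as well as the best network of the original size up to a regret of order $(\ln N)/N$. The responses and the outer weights of the comparison network are bounded, and the distribution is otherwise arbitrary. For a fixed architecture on $\mathbb R^d$ with $T$ outer units, each having $k$ inner units of its own ($kT\ge2$), the answer is $T$ if $k<d$, $\min\{T,d+1\}$ if $k=d$, and one if $k>d$. A smaller positive number of added units gives minimax regret of order $N^{-2/3}$. For fixed $k\ge d$ we also bound the dependence on the width. For large $T$ and sufficiently large $N$, widening by any fixed percentage gives the optimal order $T(\ln N)/N$, while a bounded number of added units leaves regret at least of order $T^d/N$.

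## I. Introduction

Let $\phi(z)=1_{\{z>0\}}$. We study networks

$$f(x)=\sum_{i=1}^T c_ih_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

in which each *unit* $h_i$ has the form

$$h(x)=\phi\Big(\sum_{j=1}^k\omega_j\,\phi(a_j\cdot x-b_j)-\omega_0\Big). \tag{2}$$

These are the two hidden layer networks of Cheang and Barron [1], with width $T_1=T$ and fan-in $T_2=k$. For $k=1$ they are single hidden layer networks. With $d$ and $k$ fixed, let $\mathcal F_T$ be the class of all networks (1), and $\mathcal F_{B,T}$ the subclass with *weight* $\sum|c_i|\le B$.

The data are $N$ independent copies of $(X,Y)$ with $|Y|\le1$. Nothing is assumed about the regression function or the law of $X$. Write $L(f)=E(Y-f(X))^2$, and let $\|\cdot\|$ be the norm of $\mathcal L_2(P_X)$. The minimax regret with $s$ added units is

$$R_N(T,s)=\inf_{\hat f}\ \sup_{P_{X,Y}}\Big\{EL(\hat f)-\inf_{f\in\mathcal F_{1,T}}L(f)\Big\}, \tag{3}$$

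where $\hat f$ ranges over estimators with values in $\mathcal F_{T+s}$. Replacing the bound 1 on responses and weight by $B$ multiplies (3) by $B^2$.

The risk bounds of [1], like those of Lee *et al.* [2], use the convexity of the union of the models over all widths. A single model is not convex, and estimators confined to a nonconvex class can have regret of order $N^{-1/2}$ [3]. Our question is how much of the union is needed. Audibert's star estimator [4], extended to infinite classes in [5], mixes two members of the class (see also [6]). It gives the rate $(\ln N)/N$ at width $2T$, which is the smallest sufficient width we know of in the literature. We show that doubling is necessary when the fan-in is below the dimension, and that a number of units independent of $T$ suffices once the fan-in reaches the dimension.

## II. Main Results

### A. Summary

Define

$$q=\begin{cases}T,&k<d,\\ \min\{T,d+1\},&k=d,\\ 1,&k>d.\end{cases}$$

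**Theorem 1.** Fix $d,k,T\ge1$ with $kT\ge2$, and fix $s\ge0$. As $N\to\infty$, up to constant factors depending on $d,k,T,s$,

$$R_N(T,s)\asymp\begin{cases}N^{-1/2},&s=0,\\ N^{-2/3},&0<s<q,\\ (\ln N)/N,&s\ge q.\end{cases}$$

**Theorem 2.** Let $k\ge d$, $kT\ge2$ and $q\le s\le T$. There are positive constants $c,K$, depending only on $d$ and $k$, for which the following hold.

i. For all $N\ge2$,
$$R_N(T,s)\le K\Big(\frac Ts\Big)^d\,\frac{T\ln N}{N}.$$

ii. For all $N\ge N_0(d,k,T)$,
$$R_N(T,s)\ge \frac cN\Big\{\Big(\frac Ts\Big)^d+\frac{T^2}{s}\ln N\Big\}.$$

The bounds in Theorem 2 agree when $d=1$, and in every dimension when $s$ is a fixed fraction of $T$. The upper bounds are attained by estimators of weight at most 3, while the lower bounds allow arbitrary weights.

Sections B and C prove the upper bounds, and Sections D to H prove the lower bounds. Constants $c,K$ may change from line to line. They depend only on $d,k$ unless we say otherwise. Routine questions of measurability are left aside.

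We use two ways of building networks. First, a conjunction of at most $k$ inner units or their negations is a unit. Let $\Delta\subset\mathbb R^e$ be an open simplex, and let $\chi_0,\dots,\chi_e$ indicate that its barycentric coordinates are positive. Since $\prod(\chi_i-1)=0$, telescoping gives

$$1_\Delta=\prod_{i=0}^e\chi_i=\sum_{i=0}^e\ \prod_{j<i}(\chi_j-1)\prod_{j>i}\chi_j. \tag{4}$$

So $1_\Delta$ is one conjunction of $e+1$ terms, and also a signed sum of $e+1$ conjunctions of $e$ terms. Second, for $t_1<t_2<\cdots$, the *alternating function* $\sum_j(-1)^{j-1}\phi(x_i-t_j)$ takes the values 0 and 1. If it has at most $km$ jumps, it is a signed sum of at most $m$ units.

### B. A Risk Bound

Since (3) is nonincreasing in $s$, we take $1\le s\le T$. A network is always considered together with a representation (1). For $f\in\mathcal F_{1,T}$, let $\mathcal G(f)$ consist of all combinations, of weight at most 3, of the units of $f$ and any $s$ further units. The *gain* available at $f$ is

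$$\Gamma(f)=L(f)-\inf_{g\in\mathcal G(f)}L(g)\in[0,4].$$

Split off two samples of size $n=\lfloor N/2\rfloor$. Let $\tilde f$ be a least squares fit over $\mathcal F_{1,T}$ on the first. Our estimator $\hat f$ is a least squares fit over $\mathcal G(\tilde f)$ on the second. The second step is modeled on greedy approximation [7] and on [4], and the following lemma uses the offset method of [5].

Let $Z(f)$ be $L(f)$ minus its empirical version on a sample of size $n$, and put $\lambda=T\ln(en)/n$. Fix $f^\circ\in\mathcal F_{1,T}$ and let $\mathcal F^+=\{f\in\mathcal F_{1,T}:L(f)\ge L(f^\circ)\}$.

**Lemma 1.** We have

$$EL(\hat f)-L(f^\circ)\le E\sup_{f\in\mathcal F^+}\big\{Z(f)-Z(f^\circ)-\Gamma(f)/3\big\}_++K\lambda. \tag{5}$$

If $\Gamma(f)\ge\eta\|f-f^\circ\|^2$ on $\mathcal F^+$ for some $0<\eta\le1$, the right side is at most $K\lambda/\eta$.

*Proof.* The units form a VC class [8]. Hence the differences of squared losses of members of $\mathcal F_{3,2T}$ have $\mathcal L_2(Q)$ covering numbers at most $(K/\epsilon)^{KT}$ for every probability $Q$ [9]. For a uniformly bounded class with these covering numbers and second moments at most $\sigma^2$, where $\sigma\ge n^{-1/2}$, the expected largest deviation of sample means is at most $K(\sigma\sqrt\lambda+\lambda)$ [10, Corollary 5.1]. The Hoffmann-Jørgensen inequality [9] extends this to third moments. Thus

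$$M(\sigma)=\sup\{|Z(f)-Z(g)|:f,g\in\mathcal F_{3,2T},\ \|f-g\|\le\sigma\}$$

satisfies

$$(EM(\sigma)^3)^{1/3}\le K(\sigma\sqrt\lambda+\lambda),\qquad \sigma\ge n^{-1/2}. \tag{6}$$

Let $\xi_\eta=\sup_{f,g\in\mathcal F_{3,2T}}\{|Z(f)-Z(g)|-\eta\|f-g\|^2\}$ and $\sigma_j=2^j\sqrt\lambda/\eta$. Since $(M-a)_+\le M^3/a^2$,

$$E\xi_\eta\le EM(\sigma_0)+\sum_{j\ge1}\frac{EM(\sigma_j)^3}{(\eta\sigma_{j-1}^2)^2}\le \frac{K\lambda}{\eta}. \tag{7}$$

Condition on the first sample, and let $\xi$ be $\xi_{1/9}$ for the second. Put $J(u)=L(\tilde f)-L(\tilde f+u)$ and $\hat u=\hat f-\tilde f$. If $\tilde f+u$ belongs to $\mathcal G(\tilde f)$, so does $\tilde f+u/2$, and $J(u/2)=J(u)/2+\|u\|^2/4$. Comparing the empirical losses at $\hat u$ and $u/2$ gives

$$J(\hat u)+\tfrac19\|\hat u\|^2+2\xi\ge\tfrac12J(u)+\tfrac29\|u\|^2.$$

The choice $u=\hat u$ shows that $\|\hat u\|^2/9\le J(\hat u)/2+2\xi$. Substituting this back and maximizing over $u$ gives $J(\hat u)\ge\Gamma(\tilde f)/3-3\xi$.

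Finally, $L(\tilde f)-L(f^\circ)$ is negative unless $\tilde f\in\mathcal F^+$, and it is at most $Z(\tilde f)-Z(f^\circ)$ on the first sample. This proves (5). The last assertion follows from (7). ∎

### C. Estimation with Added Units

For $f\in\mathcal F^+$, $g=f^\circ-f$ and $0\le t\le1$,

$$L(f)-L(f+tg)=t\{L(f)-L(f^\circ)\}+t(1-t)\|g\|^2\ge t(1-t)\|g\|^2. \tag{8}$$

If $s=T$, then $f+g/2\in\mathcal G(f)$, and Lemma 1 gives the known bound $K\lambda$. When $k\ge d$, it is enough to move in the direction $g$ on a single simplex.

*Proof of Theorem 2(i).* We may assume $q\le s<T$. By (4), the indicator of a simplex $\Delta$ is then a signed sum of $q$ units. By triangulation, $h1_\Delta$ is, for any unit $h$, almost everywhere a signed sum of at most $A$ units, where $A=A(d,k)\ge q$.

The cutting lemma [11] states that, given $m$ hyperplanes and $r\ge1$, a cube can be divided into at most $Kr^d$ simplices whose interiors each meet at most $m/r$ of the hyperplanes. Apply it to the at most $2kT$ hyperplanes of $g$, with

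$$j=\lfloor(s-q)/A\rfloor,\qquad r=2kT/(j+\tfrac12).$$

Since $j+\frac12\ge s/(4A)$, there are at most $K(T/s)^d$ simplices. On each of them all but at most $j$ units of $g$ are constant. Hence $g1_\Delta$ is almost everywhere a network with at most $q+Aj\le s$ units and weight at most $2A$. For $t=1/(2A)$ we therefore have $f+tg1_\Delta\in\mathcal G(f)$.

The simplices are disjoint, so the quantities $L(f)-L(f+tg1_\Delta)$ add up to $L(f)-L(f+tg1_{\rm cube})$. Each is at most $\Gamma(f)$. Letting the cube grow and using (8), we obtain

$$\Gamma(f)\ge c(s/T)^d\|f-f^\circ\|^2. \tag{9}$$

This argument treated the boundaries as $P_X$-null. In general, first raise the thresholds $b_j$ of $g$ slightly, so that its hyperplanes are distinct and $P_X$-null. Carry out the decomposition, and translate it by a small vector that makes all boundaries $P_X$-null. Almost every vector does so. These changes alter $g$ arbitrarily little in $\mathcal L_2(P_X)$, so (9) holds for every $P_X$. Lemma 1 completes the proof. ∎

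*Upper bounds in Theorem 1.* The case $s\ge q$ is now proved. For $s=0$, least squares over $\mathcal F_{1,T}$ has regret $O(N^{-1/2})$ by the uniform entropy bound [9]. It remains to obtain $O(N^{-2/3})$ for $s=1$. Here constants may depend on $T$.

For $0<\gamma\le8$, let $\mathcal F^+_\gamma=\{f\in\mathcal F^+:\Gamma(f)\le\gamma\}$. Put $\Lambda_f(u)=2E[(Y-f(X))u(X)]$. If $f\in\mathcal F_\gamma^+$ and $f+u\in\mathcal G(f)$, then $t\Lambda_f(u)-t^2\|u\|^2\le\gamma$ for $0\le t\le1$. Taking $t=\min\{1,\sqrt\gamma/\|u\|\}$ gives

$$\Lambda_f(u)\le2\sqrt\gamma\,\|u\|+2\gamma.$$

For $f=\sum c_ih_i$ and $g=\sum c_i'h_i'$ in $\mathcal F_{1,T}$, let $\rho=\sum_i(|c_i-c_i'|+\|h_i-h_i'\|)$. The difference $g-f$ is the sum of $\sum(c_i'-c_i)h_i$ and the $T$ functions $c_i'(h_i'-h_i)$. Each of these $T+1$ functions is an admissible $u$. Therefore, for $f\in\mathcal F_\gamma^+$,

$$\Lambda_f(g-f)\le2\rho\sqrt\gamma+2(T+1)\gamma,\qquad\|f-g\|\le\rho. \tag{10}$$

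With $g=f^\circ$ this gives $\|f-f^\circ\|^2\le\Lambda_f(f^\circ-f)\le K\sqrt\gamma$. For $f,g\in\mathcal F^+_\gamma$ we have $\Lambda_f(g-f)+\Lambda_g(f-g)=2\|f-g\|^2$. Using the first bound in (10) when $\rho\ge\sqrt\gamma$, and the second otherwise, we get

$$\|f-g\|^2\le K\rho\sqrt\gamma.$$

Covering numbers in the metric $\rho$ are polynomial. So $\mathcal F^+_\gamma$ has, for each $j\ge0$, a net of radius $2^{-j}\gamma^{1/4}$ and log-cardinality at most $K(j+1)$.

Chain from $f^\circ$ through these nets down to radius $n^{-1/2}$, using Bernstein's inequality for the links and (6) for the remainder. For $M_\gamma=\sup_{\mathcal F^+_\gamma}|Z(f)-Z(f^\circ)|$ this yields

$$(EM_\gamma^3)^{1/3}\le K\gamma^{1/4}n^{-1/2}+K(\ln en)^2/n.$$

For $\gamma_j=2^jn^{-2/3}$ the second term can be absorbed in the first. Splitting $\mathcal F^+$ according to the size of $\Gamma$, we bound the expectation in (5) by

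$$EM_{\gamma_0}+\sum_{j\ge1:\ \gamma_j\le8}EM_{\gamma_j}^3/\gamma_{j-1}^2\le Kn^{-2/3}.\qquad∎$$

### D. Two General Lower Bounds

In all lower bounds $Y=\pm1$, with regression function bounded by $1/2$. For two such regression functions $y_0,y_1$ and a common design, the Kullback divergence between the samples is at most $\frac43N\|y_0-y_1\|^2$. The next lemma is an approximate form of the two nearest points argument in [3].

**Lemma 2.** Let $|y|\le1/2$ and $f_0,f_1\in\mathcal F_{1/2,T}$, with $\delta=\|f_0-f_1\|\ge1/(2\sqrt N)$. Suppose that

$$\|y-f_j\|^2\le\|y-F\|^2+\gamma\qquad(j=0,1;\ F\in\mathcal F_{T+s}).$$

Then $R_N(T,s)\ge\delta/(16\sqrt N)-\gamma$.

*Proof.* Let $\epsilon=1/(2\delta\sqrt N)$ and $y_j=y+\epsilon(f_j-y)$. Under the regression function $y_j$,

$$L(F)-L(f_j)=(1-\epsilon)(\|F-y\|^2-\|f_j-y\|^2)+\epsilon\|F-f_j\|^2\ge\epsilon\|F-f_j\|^2-\gamma.$$

The divergence is at most $1/3$, so the total variation distance is below $1/2$. Since $\sum_j\|F-f_j\|^2\ge\delta^2/2$, the average expected regret is at least $\epsilon\delta^2/8-\gamma$. ∎

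The class $\mathcal F_{T+s}$ is closed under scalar multiplication. We can therefore meet the bounds on $y,f_0,f_1$ by multiplying all three by a small constant, and we do so without further comment.

For $s=0$, let $X$ be uniform on $T+1$ collinear points. The restriction of $\mathcal F_T$ is a finite union of proper subspaces that spans $\mathbb R^{T+1}$, so it is closed and not convex. By the Bunt–Motzkin theorem some $y$ has two nearest points in it. Lemma 2 with $\gamma=0$ gives a lower bound of order $N^{-1/2}$.

**Lemma 3.** If $kT\ge2$, $s\ge1$ and $N\ge N_0(d,k,T,s)$, then $R_N(T,s)\ge cT(1+T/s)(\ln N)/N$.

*Proof.* Put

$$\tau=\lfloor kT/2\rfloor,\quad \theta=\min\{1,4ks/\tau\},\quad \alpha=\frac1{2T},\quad M=\lfloor N^{1/4}\rfloor,\quad p=\frac{\ln N}{16N\alpha^2\theta^2}.$$

Place $\tau$ groups of $M$ light points on a line, each of mass $p$. Separate and enclose them by $M\tau+1$ heavy points, which share the remaining mass equally. Select one light point from each group, uniformly and independently. The regression function is $\alpha$ at the selected points, $\alpha\sqrt{1-\theta}$ at the other light points, and zero at the heavy points. A multiple of an alternating function with $2\tau$ jumps gives $f\in\mathcal F_{1,T}$ with $L(0)-L(f)=p\alpha^2\tau$.

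A network $F\in\mathcal F_{T+s}$ changes value at most $k(T+s)$ times along the line. So the set $I$ of light points at which it differs from both neighbors has size at most $\tau+ks$. Every other light point shares its value with a heavy neighbor. Assigning it half the mass of that neighbor and maximizing over the value shows that it contributes $O(Mp^2)$ to $L(0)-L(F)$. Thus, if $I$ contains $H$ selected points,

$$L(0)-L(F)\le p\alpha^2\{(1-\theta)(\tau+ks)+\theta H\}+O(M^2p^2),$$

and the last term is $o(1/N)$.

The information in the sample about the selection in one group is at most $\frac43Np\alpha^2\theta^2=(\ln N)/12$. By Fano's inequality for lists, that selection belongs to $I$ with probability at most

$$\frac{(\ln N)/12+\ln2}{\ln\{M/(\tau+ks)\}}\le\frac12$$

for large $N$. Hence $EH\le\tau/2$, and the expected regret is at least

$$p\alpha^2\{\theta\tau/2-(1-\theta)ks\}-o(1/N)\ge p\alpha^2\theta\tau/4-o(1/N).\qquad∎$$

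### E. Limits of Networks

The remaining lower bounds must exclude networks that exploit thin cells or very large weights. We handle these by compactness. In Sections E to G, constants may depend on the width, and $n$ indexes sequences.

If the vectors $a_1,\dots,a_k$ in (2) are linearly independent, the intersection of the $k$ hyperplanes is called the *spine* of the unit.

Given $G_n\in\mathcal F_m$, normalize each $(a_j,b_j)$ to length one. Along a subsequence these vectors converge, and the Boolean function computed by each outer threshold is fixed. This defines *limit units* $h_1,\dots,h_m$. If a limit unit has a spine, it is the limit of the spines of the corresponding units of $G_n$.

**Lemma 4.** If $G_n\in\mathcal F_m$ is bounded in $\mathcal L_2(C)$ for every compact subset $C$ of an open set $\Omega$, then a subsequence converges almost everywhere on $\Omega$ to a linear combination of its limit units.

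*Proof.* Consider the open cells of the limit hyperplanes that meet $\Omega$. On each compact subset of such a cell $\sigma$, $G_n$ is eventually the constant $\sum_ic_{i,n}h_i(\sigma)$. These constants form a bounded sequence of vectors in a fixed finite-dimensional subspace. A subsequence converges in that subspace. ∎

**Lemma 5.** Suppose in addition that $\int_QG_n^2\ge c>0$ for a fixed compact box $Q\subset\Omega$. Along a subsequence there are invertible affine maps $A_n$ converging to a possibly singular affine map $A$, with $A(0)\in Q$, and there is a combination $G$ of the limit units of $G_n\circ A_n$, such that $G=1$ almost everywhere near 0 and

$$\int_{A^{-1}(E)}G^2\le K\limsup_n\int_EG_n^2\qquad\text{for all open }E\subset\Omega. \tag{11}$$

*Proof.* The hyperplanes of $G_n$ cut $Q$ into at most $2^{mk}$ convex cells. On one of them, $\sigma_n$, the value $\beta_n$ of $G_n$ satisfies $\beta_n^2\operatorname{vol}(\sigma_n)\ge c2^{-mk}$. Let $A_n$ map the unit ball onto the largest ellipsoid in $\bar\sigma_n$. By John's theorem, $\beta_n^2|\det A_n|\ge c'>0$. The maps $A_n$ are bounded, so we may assume they converge.

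If $C\subset A^{-1}(E)$ is compact, then $A_nC$ eventually lies in a fixed compact subset of $E$, and

$$\int_C(G_n\circ A_n/\beta_n)^2\le\frac1{c'}\int_{A_nC}G_n^2.$$

Apply Lemma 4 to $G_n\circ A_n/\beta_n$ on $A^{-1}(\Omega)$, and then Fatou's lemma. ∎

### F. Networks with Fan-in Below the Dimension

Let $k<d$ and $0<s<T$. By placing the design on a subspace we may take $d=k+1$. Write points as $(x_1,x_2,w)$ with $w\in\mathbb R^{k-1}$, and let $O$ be the positive orthant in $w$. For $k=1$ the variable $w$ is absent.

Let $\psi_1(x_1)$ and $\psi_2(x_2)$ be alternating functions with $T$ jumps each, at algebraically independent positions. Then

$$f_0=\psi_1(x_1)1_O(w),\qquad f_1=\psi_2(x_2)1_O(w)$$

are signed sums of $T$ conjunctions. The $2T$ grid lines divide the plane into open rectangles, some unbounded. Call a rectangle black if $\psi_1=\psi_2$ on it, and white otherwise. We need two facts about this checkerboard.

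(a) *Every line other than a grid line meets a black rectangle.* This is clear for lines parallel to an axis. A slanted line that avoids black must cross every grid line at a grid point, so it contains $T$ grid points. Algebraic independence forces $T=2$. But then all four corner rectangles are black.

(b) *If $g_1(x_1)+g_2(x_2)$ is constant on the rectangles and zero on the black ones, it is a multiple of $\psi_1-\psi_2$.* Indeed, $g_1$ and $-g_2$ take one common value on all even intervals and another on all odd intervals.

Let $\Omega$ be the complement of the $2T$ grid hyperplanes. Let $D\subset\Omega$ be the open set where $(x_1,x_2)$ is black or some $w_i<0$. On $D$ we have $f_0=f_1$. Let $\mu$ be Gaussian measure conditioned on $D$, and let $\nu$ be uniform on a compact box inside the product of a white rectangle and $O$.

**Lemma 6.** For all $F\in\mathcal F_{2T-1}$, $\ \min_j\|F-f_j\|_\nu\le K\|F-f_0\|_\mu$.

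*Proof.* Otherwise there are $F_n$ with $\|F_n-f_j\|_\mu=o(\|F_n-f_j\|_\nu)$ for both $j$, the norms on the right being positive. Put $G_n=F_n-f_0$.

*Step 1: normalization.* Exhaust $\Omega$ by finite unions $C_l$ of compact boxes, with $C_l\subset\operatorname{int}C_{l+1}$. Index the cells of $G_n$ by their sign patterns. Along a subsequence there is an $l$ such that each cell either meets $C_l$ for all $n$ or eventually misses every compact subset of $\Omega$.

Let $C\subset\Omega$ be compact and let $\sigma$ be a cell of the first kind. A homothety of fixed small ratio, centered in $\sigma\cap C_l$, maps $\sigma\cap C$ into $\sigma\cap C_{l+1}$. Hence $\int_CG_n^2=O(\int_{C_{l+1}}G_n^2)$. Rescale $G_n$ so that the last integral is one. Then $\|G_n\|_\nu$ is bounded, so $\|G_n\|_\mu\to0$. Along a subsequence, Lemma 5 applies to one of the boxes of $C_{l+1}$.

We obtain $G$ and $A=(\pi,\omega)$, where $\pi$ gives the two grid coordinates and $\omega$ gives $w$. Since $A(0)\in\Omega$, the preimage of each grid hyperplane is a hyperplane or is empty. Call a flat *exceptional* if it lies in one of these preimages. Let $S$ be the union of the closed full-dimensional cells on which $G\ne0$. By (11), $\omega\ge0$ on $S$, and $\pi(S)$ avoids the black rectangles.

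*Step 2: every line in $S$ is exceptional.* On a line in $S$, the map $\omega$ is constant because it is nonnegative. If the line is not exceptional, (a) shows that $\pi$ is constant too, so $A$ maps the line to a point of $\Omega$. A half-line of it lies in a single cell of $S$. That cell contains a parallel tube of infinite volume, which $A$ maps into a compact subset of $\Omega$. This contradicts (11).

*Step 3: iterated jumps.* For a piecewise constant function on a flat $M$, its jump across a hyperplane $M'$ of $M$ is the difference of its one-sided limits, defined almost everywhere on $M'$. Iterating jumps along a flag is a classical device, used for ReLU networks in [12]. Taking jumps is linear and does not enlarge the closed support. For a single unit, an iterated jump vanishes unless at each step one of its hyperplanes cuts $M$ exactly in $M'$. So after $j$ steps it depends on at most $k-j$ inner units. After $k$ steps it vanishes unless the final line is the spine.

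Start with $G$ on $\mathbb R^d$. As long as the dimension is at least two and there is a nonzero jump across a nonexceptional hyperplane, pass to that jump. We end with a nonzero function $H$ on a nonexceptional flat $M$.

If $M$ were a line, $H$ would be constant, contrary to Step 2. Thus $\dim M\ge2$ and $H$ jumps only across exceptional hyperplanes. It follows that $H=\Psi\circ\pi$, where $\Psi$ is constant on the rectangles. By Step 2 again, $\pi$ is injective on $M$. So $M$ is a plane, which $\pi$ maps onto $\mathbb R^2$.

We have taken $k-1$ jumps, so $\Psi$ is a combination of half-plane indicators and a constant. Its jumps lie on grid lines, so (b) shows that it is a nonzero multiple of $\psi_1-\psi_2$. In particular it jumps across every grid line. Every grid line is therefore the image under $\pi$ of the spine of a limit unit.

*Step 4: counting.* Undoing $A_n$, we find for each grid line a unit of $F_n-f_0$ whose spine, projected to the plane, converges to that line. The spines of $f_0$ project to lines $x_1=\text{const}$. Hence $T$ different units of $F_n$ have projected spines converging to the lines $x_2=\text{const}$. Repeating the argument for $F_n-f_1$, along the subsequence already chosen, gives $T$ units for the lines $x_1=\text{const}$. So $F_n$ has at least $2T$ units, a contradiction. ∎

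Now take $P_X=(1-p)\mu+p\nu$ with $p\le1/2$, and $y=(f_0+f_1)/2$. Then $\|f_0-f_1\|^2=p$ and $\|y-f_j\|^2=p/4$. For $F\in\mathcal F_{T+s}$ and $e=\|F-f_0\|_\mu$, Lemma 6 gives

$$\|y-F\|^2\ge e^2/2+p(1/4-Ke)\ge p/4-K^2p^2/2.$$

By Lemma 2,

$$R_N(T,s)\ge c\sqrt{p/N}-Kp^2 \tag{12}$$

whenever $Np$ is large. Taking $p$ to be a small multiple of $N^{-1/3}$ proves the lower bound $cN^{-2/3}$ for $k<d$.

### G. Networks with Fan-in Equal to the Dimension

Let $k=d$ and $0<s<q=\min\{T,d+1\}$. Spines are now points. Put $r=d-q+1$ and write points as $(x,w)\in\mathbb R^{q-1}\times\mathbb R^r$. Let $O$ be the positive orthant in $w$, and $|w|$ the maximum norm.

Choose bounded open boxes $U_0,U_1\subset\mathbb R^{q-1}$ with disjoint closures, and open simplices $\Delta_j$ with $\bar\Delta_j\subset U_j$. Set $W_j=\Delta_j\times O$. By (4), $1_{W_j}\in\mathcal F_q$. Let $u$ be a sum of $T-q$ orthant indicators with distinct apexes whose $x$-coordinates lie outside $\bar U_0\cup\bar U_1$. Define

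$$f_j=u+1_{W_j},\qquad y=u+1_{W_0}+1_{W_1}.$$

Let $\nu_j$ be uniform on $W_j\cap\{|w|\le1\}$. Let $\mu$ be the probability on the complement of $W_0\cup W_1$ with density proportional to $e^{-|x|^2}(1+|w|)^{-r-1/2}$.

We use Brion's formula [13] in the following form. Let $G$ be a linear combination of indicators of polyhedra, over each of which $e^{-\xi\cdot z}$ is integrable for $\xi$ in a common open set. For generic $\xi$ in that set,

$$\int G(z)e^{-\xi\cdot z}\,dz=\sum_ve^{-\xi\cdot v}\,\Phi_v(\xi), \tag{13}$$

with finitely many nonzero terms. Here $\Phi_v$ is a rational function, homogeneous of degree $-d$, that depends linearly on the germ of $G$ at $v$, modulo null sets. It vanishes for germs invariant along a line, and it is nonzero for an orthant with apex $v$. For a network, therefore, $\Phi_v=0$ unless $v$ is a spine.

**Lemma 7.** There are $e_0,K>0$ such that every $F\in\mathcal F_{T+q-1}$ with $\|F-u\|_\mu\le e_0$ satisfies $\min_j\|F-u\|_{\nu_j}\le K\|F-u\|_\mu$.

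*Proof.* Otherwise there are $G_n=F_n-u$ with $\|G_n\|_\mu\to0$ and $\|G_n\|_\mu=o(\|G_n\|_{\nu_j})$ for both $j$. Fix $j$ and put

$$I_n(R)=\int_{W_j\cap\{|w|\le R\}}G_n^2.$$

Each $G_n$ is bounded, so $R^{-r-1/2}I_n(R)$ attains its maximum over $R\ge1$ at some $R_n$. This maximum is at least $c\|G_n\|_{\nu_j}^2$. Replace $G_n$ by the multiple of $G_n(x,R_nw)$ for which $I_n(1)=1$. By the choice of $R_n$ and of the density of $\mu$, for all $R\ge1$,

$$I_n(R)\le R^{r+1/2},\qquad\int_{(U_j\times\{|w|\le R\})\setminus W_j}G_n^2\le o(1)\,R^{r+1/2}.$$

Apply Lemma 5 with $\Omega=U_j\times\mathbb R^r$, obtaining $G$ and $A=(\pi,\omega)$. Let $G^0=G1_{A^{-1}(\Omega)}$. Its closed essential support $S$ is a finite union of full-dimensional polyhedra. By (11),

$$S\subset A^{-1}(\bar W_j),\qquad\operatorname{vol}(S\cap\{|\omega|<R\})\le KR^{r+1/2}\quad(R\ge1).$$

Along any ray in one of these polyhedra, no coordinate of $\omega$ decreases, and the volume bound forces one to increase. So for all $\xi$ near the gradient of $\sum_i\omega_i$ we have $\xi\cdot z\ge c|z|-K$ on $S$. (If $r=0$, then $S$ is bounded.) Also $\operatorname{vol}(S\cap\{|z|\le R\})\le KR^{r+1/2}$. Hence $\int G^0e^{-t\xi\cdot z}dz=O(t^{-r-1/2})$ as $t\downarrow0$. For generic such $\xi$, (13) gives

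$$\sum_{v\in S}\Phi_v(\xi)e^{-t\xi\cdot v}=O(t^{d-r-1/2})=O(t^{q-3/2}).$$

The derivatives of orders $0,\dots,q-2$ of the left side thus vanish at $t=0$. If the sum had fewer than $q$ nonzero terms, the Vandermonde determinant would force all coefficients to vanish. The Laplace transform of $G^0$ would then vanish on an open set, although $G^0=1$ near 0.

Near each point of $S$ we have $G^0=G$. So at least $q$ limit units have spines in $S$. The corresponding units of $F_n-u$ have spines whose $x$-coordinates converge to points of $\bar\Delta_j$. They are therefore units of $F_n$. Doing this for both $j$ accounts for $2q$ units.

Finally, apply Lemma 4 to $F_n$ outside $\bar W_0\cup\bar W_1$. Its limit there is $u$, so each of the $T-q$ apexes of $u$ is a limit of spines of $F_n$. Altogether $F_n$ has at least $T+q$ units, a contradiction. ∎

Take $P_X=(1-2p)\mu+p\nu_0+p\nu_1$ with $p$ small. Then $\|f_0-f_1\|^2=2p$ and $\|y-f_j\|^2=p$. Let $F\in\mathcal F_{T+s}$ and $e=\|F-u\|_\mu$. If $e>e_0$, then $\|y-F\|^2\ge e_0^2/2\ge p$. Otherwise Lemma 7 gives

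$$\|y-F\|^2\ge e^2/2+p(1-2Ke)\ge p-2K^2p^2.$$

Thus (12) holds again, and the proof of Theorem 1 is complete. ∎

### H. The Cost of Adding Few Units

To finish Theorem 2(ii), we show that $R_N(T,s)\ge c(T/s)^d/N$ for large $N$. By Lemma 3 we may assume $d\ge2$ and $s\le c_0T$, with $c_0=c_0(d,k)$ small.

Take alternating functions $\psi_i(x_i)$, $1\le i\le d$, with algebraically independent jump positions in $(0,1)$. Give $\psi_1$ exactly $kT$ jumps. Divide another $T$ groups of $k$ jumps as evenly as possible among $\psi_2,\dots,\psi_d$. Then

$$f_0=\psi_1,\qquad f_1=1-\psi_2-\dots-\psi_d$$

belong to $\mathcal F_T$, since the constant can be absorbed by complementing one unit. Within the unit cube, they agree on $D=\{\sum\psi_i=1\}$. Call the open grid boxes on which all $\psi_i$ vanish *rooms*. There are at least $cT^d$ rooms, and on them $f_0=0$ and $f_1=1$.

**Lemma 8.** If $F\in\mathcal F_{T+s}$ equals $f_0$ almost everywhere on $D$, then for some $j$ it equals $f_j$ almost everywhere on all but $Ks^d$ rooms.

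*Proof.* Let $H$ and $H'$ be hyperplanes of $f_0$ and $f_1$ respectively. Along an open part of $H\cap H'$, two opposite quadrants lie in $D$, and $F$ takes different values on them. Hence some hyperplane of $F$ contains $H\cap H'$. By algebraic independence, a hyperplane outside the grid contains at most two of these intersections.

If $F$ omitted $a\ge1$ hyperplanes of $f_0$ and $b\ge1$ of $f_1$, it would therefore have at least

$$2kT-a-b+ab/2\ge\tfrac32kT-1>k(T+s)$$

hyperplanes. (The first inequality need only be checked for $a,b\in\{1,kT\}$.) So $F$ uses all $kT$ hyperplanes of some $f_j$, and at most $ks$ of its units involve any other hyperplane. Thus $F-f_j=G+g$, where $G\in\mathcal F_{ks}$ and $g$ does not depend on $x_i$. Here $i=2$ if $j=0$, and $i=1$ if $j=1$.

Since $c_0$ is small, some grid hyperplane $x_i=t$ is not used by $G$. Let $G_t(x)$ be the value of $G$ with $x_i$ replaced by $t$. For almost every $x$ in $D$ or in a room, moving $x_i$ just to the appropriate side of $t$ gives points of $D$. Hence $g(x)=-G_t(x)$. So $F-f_j=G-G_t$ almost everywhere on $D$ and on the rooms.

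The function $G-G_t$ involves at most $2k^2s$ hyperplanes, which cut the cube into at most $Ks^d$ open convex cells. A cell on which it is nonzero meets $D$ in a null set. Such a cell meets at most one room, because an open convex set that leaves a room crosses one of its facets into $D$. ∎

Let $\mu$ be uniform on $D$, and let $\nu$ give equal mass to the rooms, uniformly within each. Put $P_X=(1-p)\mu+p\nu$ and $y=(f_0+f_1)/2$, so that $\|f_0-f_1\|^2=p$ and $\|y-f_j\|^2=p/4$.

Consider networks $F\in\mathcal F_{T+s}$ with $\|y-F\|^2\le p/4$, along any sequence $p\to0$. They converge to $f_0$ in $\mathcal L_2(\mu)$ and are bounded in $\mathcal L_2(\nu)$. Lemma 4, Lemma 8 and Fatou's lemma give

$$\liminf_{p\to0}\ p^{-1}\inf_{F\in\mathcal F_{T+s}}\|y-F\|^2\ge\tfrac14\{1-K(s/T)^d\}.$$

For small $p$, the condition of Lemma 2 therefore holds with $\gamma=\beta\delta^2$, where $\beta=K'(s/T)^d\le1/16$. This relation is unchanged when the functions are rescaled. For large $N$ we may choose $p$ so that $\delta=1/(32\beta\sqrt N)$. Then $R_N(T,s)\ge1/(1024\beta N)$, which completes the proof of Theorem 2. ∎

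## III. Conclusions

For every fixed architecture (1) with $kT\ge2$, we have found the order of the minimax regret (3) at each excess width. The width needed for the rate $(\ln N)/N$ is decided by comparing the fan-in with the dimension. Single hidden layer networks in dimension at least two must be doubled, as must all networks with fan-in below $d$. With fan-in at least $d$, the fit can be corrected on one simplex, which takes at most $d+1$ units, and only one when the fan-in exceeds $d$.

The lower bounds are worst-case statements, and their distributions depend on $N$. We have not addressed the cost of computing the least squares fits. For $d\ge2$ and $s$ much smaller than $T$, the two bounds in Theorem 2 differ by a factor of at most order $T\ln N$, and the exact dependence on the width remains open.
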